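# NONLINEAR SMOOTHING SPLINES: LOWER BOUNDS FOR REGRESSION AND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

A smooth function $f$ is observed at equally spaced points with i.i.d. errors of finite positive variance. It is fitted by least squares with a convex penalty that is invariant under rearrangement of the second derivative. It is shown that if $f''(0)\ne f''(1)$, no such penalty makes the mean square error at the design points of smaller order than $n^{-5/6}$, the rate of the cubic smoothing spline. This holds even if the penalty is chosen with knowledge of $f$ and of the data. For every nonquadratic $f$ there is a lower bound of order $n^{-8/9}$, which is attained when $f''(0)=f''(1)$ and a nondegeneracy condition holds. For the derivative, when $f'''$ has no zeros, the spline's rate $n^{-1/2}$ can be improved to $n^{-20/39}$ and no further.

## 1. Introduction and summary

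Suppose that
$$x_k=f(t_k)+\varepsilon_k,\qquad t_k=k/n,\quad k=0,\dots,n,$$
where the $\varepsilon_k$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Write $\langle F,G\rangle_n=n^{-1}\sum F(t_k)G(t_k)$, let $\|\cdot\|_n$ be the corresponding norm, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. We study estimates $g$ that minimize
$$\|x-g\|_n^2+J(g'').\tag{1.1}$$

The choice $J(g'')=\lambda\int (g'')^2$ gives the cubic smoothing spline. Rice and Rosenblatt (1983) found its variance and bias, treating the two end observations slightly differently. For $f\in C^4$ and the best $\lambda$, their Theorems 1–4 give the following orders for the integrated mean square error.

- If $f''$ is nonzero at an endpoint, the order is $n^{-5/6}$ for the function and $n^{-1/2}$ for the derivative.
- If $f''$ vanishes at both endpoints but $f'''$ does not, the order is $n^{-7/8}$ for the function.

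The optimal rates for $C^4$ are $n^{-8/9}$ for the function and $n^{-2/3}$ for the derivative (Stone, 1982). The loss comes from the boundary.

That analysis rests on the linearity of the spline. We ask how much of the loss can be recovered by a different, possibly nonquadratic, measure of curvature that still treats all locations alike.

The minimization in (1.1) is over absolutely continuous $g$ with $g'$ of bounded variation, so that $g''$ is a finite signed measure on $(0,1)$. The penalty may take the value $+\infty$. Call $J$ *exchangeable* if its value is unchanged whenever the restrictions of $g''$ to two disjoint intervals $I$ and $I+z$ are interchanged by translation. Examples are:

- $\int\Phi(g'')$ for any $\Phi$, and any other function of the distribution of the values of $g''$;
- the total variation of $g'$ (Mammen and van de Geer, 1997);
- the constraint that $g$ be convex, or that $\alpha\le g''\le\beta$;
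- sums of these.

Given the data, let $\mathcal P$ be the set of all $g$ that minimize (1.1), with a finite minimum, for *some* exchangeable $J$, where either $J$ is convex or $g'$ is absolutely continuous. A bound that holds throughout $\mathcal P$ covers every way of selecting such a penalty, including ways that use $f$ and the errors.

We now state the results, beginning with estimation of $f$. The lower bounds are derived in Section 3 and the upper bounds in Section 4. The constant $c>0$ may depend on $f$ and on the error distribution.

**THEOREM 1.** *Let $f\in C^3$ and $f''(0)\ne f''(1)$. With probability tending to one,*
$$\|g-f\|_n^2\ge c\,n^{-5/6}\qquad\text{for all } g\in\mathcal P .$$

The ordinary spline is therefore optimal in order within $\mathcal P$, separately for each such $f$. When the end values of $f''$ agree, a weaker restriction remains.

**THEOREM 2.** *Let $f\in C^4$ and suppose that $f''$ is not constant. With probability tending to one,*
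$$\|g-f\|_n^2\ge c\,n^{-8/9}\qquad\text{for all } g\in\mathcal P .$$

**THEOREM 3.** *Let $f\in C^4$, $f''(0)=f''(1)=a_0$ and $\int|f''-a_0|^{-1/4}<\infty$. Let $g$ minimize (1.1) with*
$$J(g'')=\lambda\int|g''-a|^3,\qquad \lambda=n^{-4/9},\qquad |a-a_0|\le n^{-4/27}.$$
*Then $E\{\|g-f\|_n^2+\|g-f\|^2\}=O(n^{-8/9})$.*

No boundary condition on $f'''$ is needed here. Under the integrability assumption, the four boundary conditions of the spline reduce to the single condition $f''(0)=f''(1)$, and Theorem 1 shows that this one cannot be removed. The improvement from $n^{-7/8}$ to $n^{-8/9}$ cannot be made uniform in $f$.

**THEOREM 4.** *There is a sequence $f_n$, bounded in every $C^r$ and satisfying $f_n''(0)=f_n''(1)=0$, such that when $f=f_n$, with probability tending to one,*
$$\|g-f_n\|_n^2\ge c\,n^{-7/8}\qquad\text{for all } g\in\mathcal P .$$

For the derivative, the ordinary spline need not be optimal in $\mathcal P$ even when $f''(0)\ne f''(1)$, and a new exponent appears. Replacing $f$ by $-f$ reverses the signs in the next two hypotheses.

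**THEOREM 5.** *Let $f\in C^3$ and $f''(0)<f''(1)$. With probability tending to one, $\|g'-f'\|^2\ge c\,n^{-8/15}$ for all $g\in\mathcal P$. If also $f'''(0)>0$ and $f'''(1)>0$, then with probability tending to one,*
$$\|g'-f'\|^2\ge c\,n^{-20/39}\qquad\text{for all } g\in\mathcal P .$$

**THEOREM 6.** *Let $f\in C^4$ and $f'''>0$ on $[0,1]$. Suppose that $\alpha-f''(0)$ and $f''(1)-\beta$ lie between $\frac12n^{-4/39}$ and $2n^{-4/39}$. Let $g$ minimize*
$$\|x-g\|_n^2+n^{-76/117}\int (g'')^2\qquad\text{subject to}\quad\alpha\le g''\le\beta .$$
*Then $E\|g'-f'\|^2=O(n^{-20/39})$.*

The estimates in Theorems 3 and 6 do not require $f''(0)$ and $f''(1)$ to be known. The proofs bound the error by a single random variable for all permitted $a,\alpha,\beta$. Cubic least squares fits on end intervals of length $n^{-1/9}$ give estimates $\hat a_0,\hat a_1$ of $f''(0),f''(1)$ with error $O_P(n^{-2/9})$. Both rates therefore hold in probability with
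$$a=\hat a_0,\qquad \alpha=\hat a_0+n^{-4/39},\qquad \beta=\hat a_1-n^{-4/39}.$$

Boundary effects for quadratic penalties were studied further by Utreras (1988). Eubank and Speckman (1991) remove them by adding correction terms to the spline, and Oehlert (1992) by weakening the penalty near the ends. These remedies distinguish between locations. Theorem 1 shows that some departure from the class $\mathcal P$ is necessary.

That quadratic regularization has a best possible rate is classical (Groetsch, 1984). Li, Zhang and Lin (2023) prove a statistical version for kernel ridge regression. Theorem 2 is a result of this kind in which the whole penalty is optimized, rather than one multiplier. For nonquadratic penalties, upper bounds under source conditions are given by Burger and Osher (2004) and Grasmair (2020), among others. Section 4 uses their method of comparison through a subgradient.

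The closest earlier lower bound we know is that of Celentano and Montanari (2022), for permutation invariant convex penalties in high-dimensional regression with Gaussian designs. It concerns the limiting value of the error and is proved through approximate message passing. Our argument starts from two older ideas. One is that an optimizer among rearrangements is a monotone function of the associated potential (see Burton, 1987). The other is the description of a fit by its twice integrated residuals, as in Mammen and van de Geer (1997) and Groeneboom, Jongbloed and Wellner (2001). The new step is Lemma 4, which adds up fluctuations of the noise from many separate intervals and forces their sum to appear at the boundary. We do not treat deconvolution.

## 2. Examples

Rice and Rosenblatt illustrate the boundary effect with $f(t)=\cos 2\pi t+4\cos\pi t$. Here $f''(0)=-8\pi^2$ and $f''(1)=0$, so no member of $\mathcal P$ improves on the order $n^{-5/6}$.

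For $f(t)=t^3$ the best orders in $\mathcal P$ are exactly $n^{-5/6}$ for the function and $n^{-20/39}$ for the derivative. A statistician might be told that the values of $f''$ are uniformly distributed on $[0,6]$, and might constrain $g''$ to the closed convex hull of the functions with that distribution. This constraint is exchangeable, so the lower bounds still apply.

For $f(t)=\sin\pi t$ the second derivative has simple zeros at the endpoints and no other zeros. The ordinary spline has error of order $n^{-7/8}$. The penalty $\lambda\int|g''|^3$ gives $n^{-8/9}$, and by Theorem 2 this is the best order in $\mathcal P$.

If $f''\equiv a$, the constraint $g''\equiv a$ gives error of order $n^{-1}$. The exception in Theorem 2 is thus needed.

Finally we explain the use of $\|\cdot\|_n$ in Theorems 1, 2 and 4. For $J=0$ every interpolant is a minimizer, including $f$ plus arbitrarily narrow spikes. Hence $\|g-f\|$ has no positive lower bound on all of $\mathcal P$. A mild restriction excludes this. Let $e=g-f$ and let $V_k$ be the variation of $e'$ on $(t_k,t_{k+1})$. On that interval $e$ is within $V_k/n$ of a linear function, and consequently
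$$\|e\|_n^2\le C\|e\|^2+Cn^{-3}\Big(\sum V_k\Big)^2 .$$
So Theorems 1, 2 and 4 also hold for the integrated square error, over all $g\in\mathcal P$ for which the total variation of $g'$ is at most $n$.

## 3. The lower bounds

Here we derive Theorems 1, 2, 4 and 5. Put $v=f''$, $e=g-f$ and $r_k=x_k-g(t_k)$. The function $f$ may depend on $n$, provided it stays bounded in $C^3$.

Linear functions are not penalized, so $\sum r_k=\sum t_kr_k=0$ for $g\in\mathcal P$. We may therefore define
$$q(t)=\frac1n\sum r_k(t_k-t)_+=\frac1n\sum r_k(t-t_k)_+ .\tag{3.1}$$
Also let
$$u(t)=n^2\{g(t_{k+1})-2g(t_k)+g(t_{k-1})\},$$
where $t_k$ is a point of $\{t_1,\dots,t_{n-1}\}$ nearest to $t$.

**LEMMA 1.** *If $g\in\mathcal P$ and $u(t)>u(s)$, then $q(t)\ge q(s)-4\|q'\|_\infty/n$.*

Fix $z\neq0$ and let $\mu(dy)=g''(z+dy)-g''(dy)$ on the set where $y,y+z\in(0,1)$. Let $I$ be an interval in this set of length less than $|z|$. Let $\nu$ be the change in $g''$ caused by interchanging $I$ and $I+z$, and put $G(t)=\int(t-y)_+\nu(dy)$. Then $|G|\le2|\mu|(I)$ and
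$$\|r-\theta G\|_n^2-\|r\|_n^2=2\theta\int_I\{q(y+z)-q(y)\}\,\mu(dy)+\theta^2\|G\|_n^2 .\tag{3.2}$$
By exchangeability this is nonnegative for $\theta=1$.

If $J$ is convex, (3.2) is nonnegative for all $0<\theta\le1$. Letting $\theta\to0$ shows that the integral is nonnegative. If instead $g'$ is absolutely continuous, take $\theta=1$, divide by $|I|$, and shrink $I$ to a Lebesgue point of the density of $\mu$. The last term of (3.2) is $O(|I|^2)$ and drops out. In both cases
$$\{q(y+z)-q(y)\}\,\mu(dy)\ \text{ is a nonnegative measure.}\tag{3.3}$$

Now let $t_k$ and $t_l$ be the design points used in $u(s)$ and $u(t)$, and take $z=t_l-t_k$. Then
$$u(t)-u(s)=\int n(1-n|y-t_k|)_+\,\mu(dy).$$
If the conclusion failed, we would have $q(y+z)<q(y)$ for $|y-t_k|<1/n$. By (3.3), $\mu\le0$ there, and so $u(t)\le u(s)$. This proves the lemma.

For an interval $I$ let
$$\rho_0(I)^2=\frac1n\sum_{t_k\in I}e(t_k)^2,\qquad \rho_1(I)^2=\int_I(e')^2,$$
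and write $\rho_j=\rho_j([0,1])$. Each lower bound is proved by assuming that some $g\in\mathcal P$ has
$$\rho_j\le\delta\,(nh^{2j+1})^{-1/2},\qquad j=0\text{ or }1,\tag{3.4}$$
and reaching a contradiction for a small fixed $\delta\in(0,1)$. Here $h=h(n)$ is nonrandom, and the right side of (3.4) tends to zero.

Constants $c,C$ do not depend on $\delta$, $n$ or $g$, and $n$ is taken large after $\delta$ is fixed. We work on the intersection of finitely many events. These depend only on the errors and have probability tending to one.

By Kolmogorov's inequality we may assume that $|\sum_{i\le k}\varepsilon_i|\le n^{1/2}\log n$ for all $k$. Since $\sum e(t_k)=\sum\varepsilon_k$, this gives
$$\|q'\|_\infty\le2\rho_0+n^{-1/2}\log n,\qquad\|e\|_\infty\le\rho_1+n^{-1/2}\log n .\tag{3.5}$$
Under (3.4), therefore, $\|q'\|_\infty\le1/4$ for large $n$, and Lemma 1 becomes
$$u(t)>u(s)\quad\Longrightarrow\quad q(t)\ge q(s)-1/n .\tag{3.6}$$

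Fix a smooth probability density $\varphi$, supported in $[1/4,3/4]$ and symmetric about $1/2$. For $I=[a,a+\ell)$ set
$$A_IF=\int_0^1\varphi(y)F(a+\ell y)\,dy,\qquad Z_I(t)=\frac1n\sum_{t_k\in I}\varepsilon_k(t-t_k)_+ .$$

**LEMMA 2.** *Assume (3.4) and $n\ell\ge12$. Then*
$$|A_Iu-A_Iv|\le C\ell^{\,j-5/2}\rho_j(I)+C/n,\tag{3.7}$$
*and there is a polynomial $P$ of degree at most two such that*
$$\sup_I|q-Z_I-P|\le C\ell^{\,j+3/2}\rho_j(I)+C/n .\tag{3.8}$$

The average $A_Iu$ gives weights $\pi_k$ to the second difference quotients of $g$, and $\pi_k=0$ unless $t_{k\pm1}\in I$. The first and second differences of these weights are $O((n\ell)^{-2})$ and $O((n\ell)^{-3})$. The contribution of $f$ to $A_Iu$ is $A_Iv+O(1/n)$. Summing by parts twice bounds the contribution of $e$ by $C\ell^{-3}n^{-1}\sum_I|e(t_k)|$. Summing by parts once bounds it by $C\ell^{-2}\int_I|e'|$. The Schwarz inequality gives (3.7).

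In the second sum of (3.1), the terms with $t_k<a$ are linear on $I$. The others give
$$Z_I(t)-\frac1n\sum_{t_k\in I}e(t_k)(t-t_k)_+ .$$
For $j=0$, (3.8) follows from the Schwarz inequality. For $j=1$, use $|e(t_k)-e(a)|\le\ell^{1/2}\rho_1(I)$, $|e(a)|\le1$, and $n^{-1}\sum_I(t-t_k)_+=(t-a)^2/2+O(1/n)$. This proves the lemma.

When $a=0$ the linear terms are absent. For a nonrandom $\ell=\ell(n)\ge12/n$, Kolmogorov's inequality also lets us assume that $|Z_{[0,\ell)}|\le\ell^{3/2}n^{-1/2}\log n$ on $[0,\ell]$. Thus for $0\le t\le\ell$,
$$|q(t)|\le C\ell^{3/2}\rho_0+\ell^{3/2}n^{-1/2}\log n,\tag{3.9}$$
$$|q(t)+e(0)S(t)|\le C\ell^{5/2}\rho_1+\ell^{3/2}n^{-1/2}\log n .\tag{3.10}$$
Here $S(t)=n^{-1}\sum(t-t_k)_+=t^2/2+O(1/n)$ and $0\le S(t)\le\ell^2$. The first sum in (3.1) gives the corresponding bounds at the right endpoint.

These bounds limit $q$ near the boundary. We next show that the noise forces $q$ to vary in the interior.

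**LEMMA 3.** *Suppose that $F$ is uniformly within $1/128$ of a monic cubic on $[0,1]$. Then there are subintervals $Y^-,Y^+$ of length $1/36$ such that $\inf_{Y^+}F-\sup_{Y^-}F\ge1/64$.*

By Chebyshev's theorem the oscillation $D$ of the cubic on $[0,1]$ is at least $1/16$. By Markov's inequality for polynomials, its derivative is at most $9D$ in modulus. Take intervals of length $1/36$ containing a minimum point and a maximum point. The cubic varies by at most $D/4$ on each. The gap for $F$ is therefore at least $D/2-2/128\ge1/64$, as claimed.

Put $b=n^{-1/2}h^{3/2}$. Call a block $B=[a,a+h)$ *bent* if
$$\sup_{0\le y\le1}|b^{-1}Z_B(a+hy)-y^3|<1/512 .$$
If $nh\to\infty$, Donsker's theorem shows that $b^{-1}Z_B(a+hy)$ converges in law in $C[0,1]$, uniformly in $a$, to $\sigma$ times integrated Brownian motion. Both $y^3$ and $0$ lie in the support of this law. Hence for large $n$ a block is bent with probability at least $2p_0$, for some fixed $p_0>0$. Disjoint blocks are independent.

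**LEMMA 4.** *Let $K\subset(0,1)$ be a fixed closed interval on which $c_0\gamma\le v'\le C_0\gamma$, where $c_0>0$ and $0<\gamma=\gamma(n)\le1$. Put $\zeta=(nh^5)^{-1/2}$, and suppose that $\gamma h=o(\zeta)$ and $\zeta=o(\gamma)$. For each sufficiently small $\delta$, the following holds with probability tending to one. If $g\in\mathcal P$ satisfies (3.4), and $s,t\in[0,1]$ satisfy*
$$u(s)\le\min_Kv-\zeta,\qquad u(t)\ge\max_Kv+\zeta,\tag{3.11}$$
*then*
$$q(t)-q(s)\ge c\gamma h^4/\delta .\tag{3.12}$$

The hypotheses imply that $h\to0$ and $nh^5\to\infty$. In particular $nb\to\infty$ and $n\zeta\to\infty$. Place $M=\lfloor|K|/h\rfloor$ consecutive blocks of length $h$ in $K$. With probability tending to one, at least $p_0M$ of them are bent. For any $g$, at most $p_0M/2$ blocks have $\rho_j(B)^2>2\rho_j^2/(p_0M)$. So at least $p_0M/2$ bent blocks satisfy
$$\rho_j(B)\le C\delta n^{-1/2}h^{-j}.$$

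On such a block the right side of (3.8) is at most $C\delta b$. For small $\delta$, Lemma 3 then applies to $b^{-1}q(a+hy)$. It gives subintervals $B^-,B^+$ of length $h/36$ with
$$\inf_{B^+}q-\sup_{B^-}q\ge b/64 .$$

Let $v_B$ be the value of $v$ at the left end of $B$. By (3.7), the averages $A_{B^\pm}u$ differ from $v_B$ by at most $C(\delta\zeta+\gamma h+1/n)$. For large $n$ this is at most $\eta=C_1\delta\zeta$, and we take $\delta<1/C_1$. Consequently there are points $t^\pm\in B^\pm$ with
$$u(t^-)\ge v_B-\eta,\qquad u(t^+)\le v_B+\eta,\qquad q(t^+)\ge q(t^-)+b/64 .\tag{3.13}$$

List these blocks from left to right. Keep the first and every $m$th one after it, where $m=\lfloor2\eta/(c_0\gamma h)\rfloor+1$. Since $\eta/(\gamma h)\to\infty$, the number $N$ of blocks kept satisfies
$$N\ge p_0M/(2m)\ge c\gamma/(\delta\zeta).$$
Let $t_i^\pm$, $i=1,\dots,N$, be their points (3.13). The values $v_B$ of successive kept blocks increase by more than $2\eta$, so $u(t_{i+1}^-)>u(t_i^+)$. Since $\eta<\zeta$, we also have $u(t_1^-)>u(s)$ and $u(t)>u(t_N^+)$.

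Apply (3.6) to these $N+1$ pairs and add the $N$ increments in (3.13). This gives
$$q(t)-q(s)\ge Nb/64-(N+1)/n\ge Nb/128 .$$
As $b/\zeta=h^4$, the lemma follows.

**Derivation of Theorem 1.** By a change of sign we may assume that $v(0)<v(1)$. There is a closed interval $K\subset(0,1)$ on which $v'>0$ and $v(0)<v<v(1)$. To find one, apply the mean value theorem to an upcrossing by $v$ of the middle third of $[v(0),v(1)]$.

Take $j=0$, $\gamma=1$ and $h=n^{-1/6}$. Then $\zeta=h^{1/2}$, and (3.4) reads $\rho_0\le\delta h^{5/2}$. By (3.7), the averages of $u$ over the two end intervals of length $h$ are within $C\delta+o(1)$ of $v(0)$ and $v(1)$. For small $\delta$ there are thus $s\le h$ and $t\ge1-h$ satisfying (3.11).

Lemma 4 gives $q(t)-q(s)\ge ch^4/\delta$. On the other hand, (3.9) and its counterpart at $1$ give $|q(s)|+|q(t)|\le C\delta h^4$. These are incompatible for small $\delta$. Hence $\rho_0^2>\delta^2n^{-5/6}$ throughout $\mathcal P$. ∎

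**Derivation of Theorem 4.** Let $v_1$ be smooth, equal to $t$ on $[0,1/8]$ and zero on $[1/4,1]$. Let $v_2$ be smooth, supported in $(1/4,1)$ and equal to $t$ on $K=[1/2,3/4]$. Put $h=n^{-1/8}$ and define $f_n$ by
$$f_n''=v_1+4hv_2,\qquad f_n(0)=f_n'(0)=0 .$$
Take $j=0$ and $\gamma=h$. Then $\zeta=h^{3/2}$, (3.4) reads $\rho_0\le\delta h^{7/2}$, and $2h\le v\le3h$ on $K$.

By (3.7), the averages of $u$ over $[0,h)$ and $[4h,5h)$ are within $C\delta h$ of $h/2$ and $9h/2$. So for small $\delta$, (3.11) holds for some $s,t\in[0,5h]$. Lemma 4 and (3.9) now give
$$ch^5/\delta\le q(t)-q(s)\le C\delta h^5,$$
which is impossible for small $\delta$. ∎

**Derivation of Theorem 2.** In view of Theorem 1 we may assume that $v(0)=v(1)$. Since $v$ is not constant, it takes every value in some interval at least twice in $(0,1)$. By Sard's theorem one such value is regular. There are therefore disjoint closed intervals $K,K'\subset(0,1)$ and a $C^2$ diffeomorphism $\tau:K\to K'$ such that $v\circ\tau=v$ and $|v'|\ge c_0>0$ on $K$.

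Take $j=0$ and $h=n^{-1/9}$. Then $b=h^6$, (3.4) reads $\rho_0\le\delta h^4$, and (3.5) gives $\|q'\|_\infty\le3\delta h^4$.

Place consecutive blocks $B$ of length $h$ in $K$. Let $B'$ be the half-open interval with the same endpoints as $\tau(B)$. The $B'$ are disjoint, with lengths between $ch$ and $Ch$. Let $\tau_B$ be the affine map that agrees with $\tau$ at the ends of $B$. Then
$$|v\circ\tau_B-v|\le Ch^2\quad\text{on }B.\tag{3.14}$$

Consider the event that $B$ is bent and $\sup_{B'}|Z_{B'}|<b/512$. These events are independent for different $B$, and their probabilities are bounded away from zero. With probability tending to one, at least $c/h$ of them occur. Among the corresponding blocks we can choose one, neither first nor last in $K$, such that $\rho_0(\cdot)\le C\delta h^{9/2}$ on $B$, on its two neighbours, and on $B'$.

For small $\delta$, (3.8) shows that Lemma 3 applies to $b^{-1}(q-q\circ\tau_B)(a+hy)$. So on some $I\subset B$ of length $h/36$, the difference $q-q\circ\tau_B$ has constant sign and modulus at least $b/128$. Suppose that the sign is positive. In the other case the inequalities below are reversed.

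Let $z=\pm h^2/(768\delta)$. For large $n$ we have $|z|<h$, and $|q(t+z)-q(t)|\le b/256$. Hence $q(t+z)>q(\tau_Bt)+1/n$ for $t\in I$. By (3.6),
$$u(t+z)\ge u(\tau_Bt),\qquad t\in I .$$
Average this with $A_I$. Apply (3.7) on $I+z$ and on $\tau_B(I)$, where the errors are $O(h^2)$, and then use (3.14). The result is
$$A_{I+z}v\ge A_Iv-Ch^2$$
for both signs of $z$. For one of the signs, however, $A_{I+z}v\le A_Iv-c_0h^2/(768\delta)$. This is a contradiction for small $\delta$. ∎

**Derivation of Theorem 5.** Take $j=1$, $\gamma=1$, and $K$ as for Theorem 1. Define $\ell$ by $\ell^3=(nh^3)^{-1}$, so that (3.4) reads $\rho_1\le\delta\ell^{3/2}$. Both choices of $h$ below satisfy the hypotheses of Lemma 4. By (3.7), for small $\delta$ there are $s\le\ell$ and $t\ge1-\ell$ satisfying (3.11). To contradict (3.12) it is therefore enough to prove that
$$q\ge-C\delta h^4\ \text{ on }[0,\ell],\qquad q\le C\delta h^4\ \text{ on }[1-\ell,1].\tag{3.15}$$
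We prove the first inequality. The second follows on replacing $f(t)$, $g(t)$, $\varepsilon_k$ by $-f(1-t)$, $-g(1-t)$, $-\varepsilon_{n-k}$, which preserves the hypotheses.

For the first assertion take $h=n^{-7/45}$. Then $\ell=n^{-8/45}$, $\zeta=n^{-1/9}$ and $h^4=\ell^{7/2}$. By (3.5), $|e(0)|\le2\delta\ell^{3/2}$, so (3.10) gives (3.15). Thus $\rho_1^2>\delta^2\ell^3=\delta^2n^{-8/15}$.

For the second assertion put
$$\omega=n^{-1/117},\qquad L=\omega^{12},\qquad h=\omega^{19},\qquad\ell=\omega^{20}.\tag{3.16}$$
Then $\zeta=\omega^{11}$, $\ell^3=L^5=n^{-20/39}$ and $h^4=L^3\ell^2$.

Since $v'(0)>0$, the average of $v$ over $[2L/3,L)$ exceeds that over $[0,L/3)$ by at least $cL$. The errors in (3.7) for these intervals are at most $C\delta L$. For small $\delta$ there are thus $y_1\in[0,L/3]$ and $y_2\in[2L/3,L]$ with $u(y_2)>u(y_1)$. Now use (3.6), and (3.10) with $L$ in place of $\ell$. They give
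$$e(0)\{S(y_2)-S(y_1)\}\le C\delta L^5+2L^{3/2}n^{-1/2}\log n+1/n\le C\delta L^5 .$$
Since $S(y_2)-S(y_1)\ge L^2/7$, we obtain the one-sided bound $e(0)\le C\delta L^3$. Inserting this in (3.10) on $[0,\ell]$ yields
$$q\ge-C\delta L^3\ell^2-C\delta\ell^4-\ell^{3/2}n^{-1/2}\log n\ge-C\delta h^4 .$$
This is (3.15). ∎

## 4. Attainment of the bounds

We now derive Theorems 3 and 6. Constants no longer involve $\delta$, and they are uniform over the permitted $a,\alpha,\beta$. In both theorems the minimizer exists and is unique, by strict convexity and coercivity.

Take a nonrandom partition of $[0,1]$ into $M$ intervals $I$, each of length at least $4/n$. For $d''\in L^2$ define
$$\|d\|_*^2=\|d\|_n^2+\sum_I|I|^4\int_I(d'')^2 .$$

**LEMMA 5.** *For all such $d$,*
$$\sum_I\Big\{|I|\sup_Id^2+|I|^3\sup_I(d')^2\Big\}\le C\|d\|_*^2 .\tag{4.1}$$
*There is a random variable $\Xi$, not depending on $d$, such that*
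$$|\langle\varepsilon,d\rangle_n|\le\Xi\,\|d\|_*,\qquad E\,\Xi^2\le C\sigma^2M/n .\tag{4.2}$$

On $I$ write $d=P+T$, where $P$ is a linear Taylor polynomial. Then
$$\sup_I|T|+|I|\sup_I|T'|\le2|I|^{3/2}\Big\{\int_I(d'')^2\Big\}^{1/2}.$$
Because the design is equally spaced and $|I|\ge4/n$,
$$|I|\sup_IP^2+|I|^3(P')^2\le Cn^{-1}\sum_{t_k\in I}P(t_k)^2 .$$
Substituting $P=d-T$ on the right and summing over $I$ gives (4.1).

Let $U_I$ be the largest absolute partial sum of the errors in $I$. By Doob's inequality $EU_I^2\le C\sigma^2n|I|$. Summation by parts bounds the contribution of $I$ to $\langle\varepsilon,d\rangle_n$ by
$$n^{-1}U_I\big(\sup_I|d|+|I|\sup_I|d'|\big).$$
So (4.2) holds with $\Xi^2=C\sum_IU_I^2/(n^2|I|)$, and the lemma is proved.

We first check that the ordinary spline, with criterion (1.1), attains the orders in Theorems 1 and 4. Let $\lambda=h^4$ and use $\lceil1/h\rceil$ equal intervals. Comparing the criterion at $g$ and at $f$ gives
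$$\|e\|_*^2\le2\Xi\|e\|_*-2\lambda\int ve'' .$$
One integration by parts and (4.1) bound the modulus of the integral by $Ch^{-3/2}\|e\|_*$. If $v(0)=v(1)=0$ and $f$ is bounded in $C^4$, a second integration improves this to $Ch^{-1/2}\|e\|_*$. Thus $E\|e\|_*^2$ is $O((nh)^{-1}+h^5)$ in the first case and $O((nh)^{-1}+h^7)$ in the second. The best $h$ gives $n^{-5/6}$ and $n^{-7/8}$.

**Derivation of Theorem 3.** Put $\ell=\lambda^{1/3}=n^{-4/27}$ and
$$w=v-a,\qquad p=3\lambda w|w|,\qquad W=\lambda(|v-a_0|+\ell).$$
Use the partition into maximal dyadic intervals satisfying $|I|^4\le\inf_IW$. It does not depend on $a$. Since $W\ge\ell^4$, each of its intervals has $|I|>\ell/2$.

For large $n$ each $I$ has a dyadic parent, which violates the defining condition. As $W$ has Lipschitz constant $C\lambda$, it follows that
$$W\le16|I|^4+C\lambda|I|\le C|I|^4\quad\text{on }I .$$
Hence
$$M\le C\int W^{-1/4}\le C\lambda^{-1/4}\int|v-a_0|^{-1/4}.\tag{4.3}$$

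For real $y$ and $z$, Taylor's formula gives
$$|y+z|^3-|y|^3-3y|y|z=6z^2\int_0^1(1-\theta)|y+\theta z|\,d\theta\ge c(|y|+|z|)z^2 .$$
Also $|z|^3\ge2\ell z^2-8\ell^3$ and $\lambda(|w|+2\ell)\ge W$. Apply these with $y=w$ and $z=e''$, and compare the criterion at $g$ and at $f$. We get
$$c\|e\|_*^2\le2\langle\varepsilon,e\rangle_n-\int pe''+C\lambda^2 .\tag{4.4}$$

The function $p'$ is Lipschitz, with $|p''|\le C\lambda$. At both endpoints $|w|\le\ell$, so that $|p|\le3\lambda\ell^2$ and $|p'|\le C\lambda\ell$ there. By (4.1),
$$\|e\|\le C\|e\|_*,\qquad\|e\|_\infty\le C\ell^{-1/2}\|e\|_*,\qquad\|e'\|_\infty\le C\ell^{-3/2}\|e\|_* .$$
Therefore
$$\Big|\int pe''\Big|=\Big|[pe'-p'e]_0^1+\int p''e\Big|\le C\lambda\|e\|_* .$$
Now (4.4) gives $\|e\|_*^2\le C(\Xi^2+\lambda^2)$. By (4.2) and (4.3), the expectation of this bound is $O(n^{-1}\lambda^{-1/4}+\lambda^2)=O(n^{-8/9})$. ∎

For Theorem 6 we compare $g$ with an approximate solution of the noiseless problem. This solution has two boundary layers, whose widths are of the orders $\ell$ and $L$ that appeared in the lower bound. Let $\omega,h,\ell$ be as in (3.16), and put $\lambda=h^4=\omega^{76}$. Let $\Pi$ denote projection of the real line onto $[\alpha,\beta]$.

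**LEMMA 6.** *Under the hypotheses of Theorem 6, for large $n$ there are functions $p,Q\in C^2$ and $R$, with $Q''$ and $R$ Lipschitz, having the following properties. Both $p$ and $p'$ vanish at $0$ and $1$. The function $\tilde f=f-Q''+R$ satisfies $\tilde f''=\Pi(p/\lambda)$. Finally, $|Q''|+|Q'''|\le C$ and*
$$\|R\|_n+\|p''-Q''\|\le C\omega^{50},\qquad\|Q'''\|+\|R'\|\le C\omega^{30}.\tag{4.5}$$

We give the construction on $[0,1/2]$. Near $1/2$ it has $Q=R=0$ and $p=\lambda v$. The same construction for $-f(1-t)$ and the bounds $-\beta,-\alpha$ supplies the other half.

For $L>0$ let $Q_L$ be the solution on $[0,L]$ of
$$Q_L^{(5)}=v',\qquad Q_L(0)=Q_L'(0)=Q_L(L)=Q_L'(L)=Q_L''(L)=0 .$$
It exists and is unique by Hermite interpolation. The function $v-Q_L^{(4)}$ is a constant $\alpha_L$, which depends continuously on $L$. Put $\kappa=v'(0)>0$. The fifth derivative of $y\mapsto L^{-5}Q_L(Ly)$ is $v'(Ly)$, so as $L\to0$,
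$$L^{-5}Q_L(Ly)\to\kappa y^2(y-1)^3/120\quad\text{in }C^5[0,1].$$
In particular,
$$\alpha_L=v(0)+\{3\kappa/5+o(1)\}L,\qquad Q_L'''(L)=\{\kappa/20+o(1)\}L^2 .\tag{4.6}$$

We can thus choose $L$ between $c\omega^{12}$ and $C\omega^{12}$ with $\alpha_L=\alpha$. Let $Q$ be $Q_L$ extended by zero, and put $m=Q_L'''(L)>0$. Then $Q\in C^2$, $|Q''|\le CL^3$ and $|Q'''|\le CL^2$. Hence $\|Q'''\|\le CL^{5/2}\le C\omega^{30}$. In the sense of distributions,
$$Q^{(4)}=(v-\alpha)1_{(0,L)}-m\,\delta_L,\tag{4.7}$$
where $\delta_L$ is the unit mass at $L$. The remainder formula for Hermite interpolation gives, for some $\xi=\xi(t)$,
$$Q(t)=v'(\xi)\,t^2(t-L)^3/120\le-ct^2(L-t)^3,\qquad0\le t\le L.\tag{4.8}$$

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,L/4]$, $\chi=1$ on $[L/2,1/2]$, and $|\chi^{(i)}|\le CL^{-i}$ for $i\le2$. Let
$$\psi(t)=m\ell^{-1}\varphi((t-L)/\ell).$$
This is a nonnegative bump of mass $m$ in $[L,L+\ell]$, of height $O(\omega^4)$. Define
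$$p=Q+\lambda(\chi v+\psi),\qquad\tilde u=\Pi(p/\lambda).$$
Then $p(0)=p'(0)=0$ and
$$\|p''-Q''\|\le C\lambda(L^{-3/2}+L^2\ell^{-5/2})\le C\omega^{50}.$$

For a sufficiently large constant $C_2$, the function $\tilde u$ behaves as follows.

1. On $[0,C_2\ell]$ we have $|\tilde u-\alpha|\le C$.
2. On $[C_2\ell,L-\ell]$ we have $\tilde u=\alpha$. For $t\le L/2$, (4.8) gives $Q/\lambda\le-cC_2^2$, while $\chi v$ and $\alpha$ are bounded. For $t\ge L/2$, it gives $Q/\lambda\le-c\omega^8$, while $\chi v-\alpha\le C\omega^{12}$.
3. On $[L-\ell,L]$ we have $0\le\tilde u-\alpha\le CL$, because $p/\lambda\le v$ there.
4. On $[L,1/2]$ we have $\tilde u=v+\psi$. Indeed $v\ge v(L)>\alpha$ by (4.6), and $v+\psi\le v(1/2)+o(1)<\beta$.

Now set
$$R(t)=\int(y-t)_+\,\nu(dy),\qquad\nu=(\tilde u-\alpha)1_{(0,L)}+\psi-m\,\delta_L .$$
Then $R''=\nu$, and (4.7) shows that $(f-Q''+R)''=\tilde u$.

It remains to estimate $R$. The measure $\nu$ has three parts.

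- The part on $[0,C_2\ell]$ contributes $O(\ell^2)$ to $R$ and $O(\ell)$ to $R'$, on that interval only.
- The part of $(\tilde u-\alpha)1_{(0,L)}$ on $[L-\ell,L]$ has mass $O(L\ell)$. It contributes $O(L^2\ell)$ to $R$ and $O(L\ell)$ to $R'$, on $[0,L]$ only.
- The part $\psi-m\delta_L$ has total mass zero. It contributes $O(L^2\ell)$ to $R$ on $[0,L+\ell]$, and $O(L^2)$ to $R'$ on $[L,L+\ell]$ only.

Consequently
$$\|R\|_n\le C(\ell^{5/2}+L^{5/2}\ell)\le C\omega^{50},\qquad\|R'\|\le C(\ell^{3/2}+L^{3/2}\ell+L^2\ell^{1/2})\le C\omega^{30},$$
and the lemma is proved.

**Derivation of Theorem 6.** Use $\lceil1/h\rceil$ equal intervals in Lemma 5, and put $d=g-\tilde f$. The function $\tilde f$ satisfies the constraint. Since $\tilde f''$ is the projection of $p/\lambda$ onto $[\alpha,\beta]$ and $g''\in[\alpha,\beta]$, we have $\lambda\tilde f''d''\ge pd''$ almost everywhere. Compare the criterion at $g$ and at $\tilde f$, and integrate by parts twice. This gives
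$$\|d\|_*^2\le\|d\|_n^2+\lambda\|d''\|^2\le2\langle\varepsilon,d\rangle_n+2\langle Q''-R,d\rangle_n-2\int p''d .\tag{4.9}$$

The error of the Riemann sum satisfies
$$\Big|\langle Q'',d\rangle_n-\int Q''d\Big|\le Cn^{-1}(\|d\|_\infty+\|d'\|)\le C(nh)^{-1}\|d\|_*,$$
and $(nh)^{-1}=\omega^{98}$. So (4.2), (4.5) and (4.9) yield
$$\|d\|_*\le C(\Xi+\omega^{50}),\qquad E\,\Xi^2\le C\omega^{98}.$$
By (4.1), $\|d'\|\le Ch^{-1}\|d\|_*$. By (4.5), $\|\tilde f'-f'\|\le C\omega^{30}$. Hence
$$\|g'-f'\|^2\le C(\omega^{-38}\,\Xi^2+\omega^{60}).$$
The expectation of the right side is $O(\omega^{60})=O(n^{-20/39})$. ∎

## REFERENCES

BURGER, M. and OSHER, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* **20** 1411–1421.

BURTON, G. R. (1987). Rearrangements of functions, maximization of convex functionals, and vortex rings. *Math. Ann.* **276** 225–253.

CELENTANO, M. and MONTANARI, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170–196.

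EUBANK, R. L. and SPECKMAN, P. L. (1991). A bias reduction theorem with applications in nonparametric regression. *Scand. J. Statist.* **18** 211–222.

GRASMAIR, M. (2020). Source conditions for non-quadratic Tikhonov regularisation. arXiv:2002.09336.

GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

GROETSCH, C. W. (1984). *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind.* Pitman, Boston.

LI, Y., ZHANG, H. and LIN, Q. (2023). On the saturation effect of kernel ridge regression. *International Conference on Learning Representations.*

MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

OEHLERT, G. W. (1992). Relaxed boundary smoothing splines. *Ann. Statist.* **20** 146–160.

RICE, J. and ROSENBLATT, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

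STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

UTRERAS, F. I. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* **54** 235–249.
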